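# The Price of Short Vehicle Circulations in Periodic Timetabling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Operators favor vehicle circulations with few lines, and experiments suggest that two lines per circulation already give much of the attainable saving in vehicles. We study the worst case, for periodic schedules in which lines run equally often in both directions and every turnaround at a terminal is allowed. Let $N$ be the number of trips per period, and limit circulations to $k$ lines. For a given timetable, the worst-case cost of the limit is $1/2+o(1)$ vehicles per trip if $k\to\infty$ and $k=o(\log N)$. Optimizing the timetable does not remove the loss: we construct plans with hourly and evenly spaced half-hourly lines for which $k\le 2\log_2 N$ raises the minimum fleet by more than 3.9 percent. Conversely, if a line may occur in several circulations, then $O(\varepsilon^{-7}\log^{10}N)$ lines per circulation suffice to lose at most $\varepsilon$ vehicles per trip, for every timetable. If vehicles may also run empty along any line within one period, the worst-case number of lines needed is $\Theta(\log N)$ for fixed small $\varepsilon$.

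## 1 Introduction

A vehicle that changes lines at a terminal can often leave sooner than one that returns on its own line. Combining lines in a circulation therefore saves vehicles, but it also carries delays from one line to the next. This raises the question of how many lines a circulation must be allowed to contain before the fleet is close to its minimum.

Van Lieshout (2019) studies this question computationally for the Vehicle Circulation Periodic Event Scheduling Problem (VC-PESP), in which the timetable and the circulations are chosen together. On instances from the Dutch railway network, he finds that circulations of at most two lines achieve a large share of the savings. One might hope to strengthen this to a guarantee that some fixed number of lines always gives a nearly minimum fleet.

Existing theory does not settle this. Without a limit on the lines, optimal circulations for a given timetable follow from a matching problem (Borndörfer, Karbstein, Liebchen, & Lindner, 2018; Orlin, 1982). Van Lieshout and Bouman (2018) introduce such a limit in a model without a timetable. They prove NP-hardness, and a ratio of $16/15$ between two versions of the two-line restriction. Van Lieshout and Van Rossum (2025) treat the opposite requirement: when any task can follow any other, merging all cycles into one costs at most one worker. Finally, Chu et al. (2018) decompose graphs into cycles of logarithmic length and leftover edges. Their cycles need not respect directions or prescribed successors, which are what determine the cost of a circulation.

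In this paper, we show that no fixed number of lines suffices, and that the number needed lies between logarithmic and polylogarithmic in the number of trips. Our contributions are (1) the asymptotically exact worst-case cost of a growing, sublogarithmic limit for a given timetable, (2) a logarithmic lower bound that persists when the timetable is optimized, (3) a polylogarithmic upper bound for every timetable, when lines may occur in several circulations, and (4) matching logarithmic bounds when empty runs of at most one period per line are permitted.

Section 2 defines the problem. Sections 3 and 4 give the lower bounds for a given and for an optimized timetable. Section 5 proves the upper bound, Section 6 considers empty runs, and Section 7 concludes.

## 2 Vehicle Circulation Scheduling

We use the vehicle model of Van Lieshout (2019), with one vehicle type and period $T$. A *line plan* is a multigraph whose vertices are terminals and whose edges are lines. Line $l$ has $f_l$ trips per period in each direction, and $N=2\sum_l f_l$. A *timetable* $\pi$ gives each trip a start time modulo $T$ and a duration, which includes any minimum turning time. Logarithms have base 2.

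A *schedule* is a permutation $\sigma$ of the trips such that $\sigma(a)$ starts where $a$ ends. Its cycles are the *circulations*. The *waiting time* of the turnaround from $a$ to $\sigma(a)$ is the start time of $\sigma(a)$ minus the end time of $a$, reduced modulo $T$ to $[0,T)$. The schedule requires

$$\nu(\pi,\sigma)=\frac{\text{total trip time}+\text{total waiting time}}{T} \tag{1}$$

vehicles.

**Definition 1.** We write $n(\pi)$ for the minimum of $\nu(\pi,\sigma)$ over all schedules, and $n_k(\pi)$ for the minimum over schedules in which every circulation contains at most $k$ lines.

A line may occur in several circulations. Van Lieshout's combined circulations also require that each line has at most one partner, so our lower bounds apply to them as well.

### 2.1 Properties

Divide the trips of each line into *pairs* of opposite trips. The graph $H(\sigma)$ has a vertex for each pair. For each trip $a$, it has an edge between the pairs containing $a$ and $\sigma(a)$. Thus it has $N/2$ vertices, $N$ edges and degrees at most four. Adjacent pairs share a terminal.

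**Lemma 1.** *Let $\sigma$ be a schedule.*

*(i) Changing the successors of $j$ trips adds at most $j$ vehicles.*

*(ii) For every set $U$ of pairs, there is a schedule of the trips in $U$ that agrees with $\sigma$ on each trip $a$ for which both $a$ and $\sigma(a)$ lie in $U$.*

*Proof.* Part (i) follows from (1), as waiting times are less than $T$. For (ii), keep the specified turnarounds. At each terminal, equally many trips of $U$ end and start, so the remaining ends and starts can be matched. □

We call a schedule as in (ii) a *restriction* of $\sigma$ to $U$.

Our lower bounds use graphs of large girth, where the girth is the length of a shortest cycle. For all $d,g\ge3$, there is a $d$-regular graph of girth at least $g$ with $O((d-1)^g)$ vertices (Erdős & Sachs, 1963). Passing to its bipartite double cover, we may assume that it is bipartite, so that it has a proper edge coloring with $d$ colors.

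If a circulation has fewer lines than the girth of the line plan, its lines form a tree. It then runs each of them equally often in both directions.

## 3 A Given Timetable

**Theorem 2.** *Let $k\ge2$.*

*(i) Every timetable satisfies $n_k(\pi)\le n(\pi)+(1+4/k)N/2$.*

*(ii) For every $d\ge3$, there is a line plan with $N=O(d(d-1)^{k+1})$, frequencies 1 and trip times $T/d$, and a timetable $\pi$, such that*

$$n(\pi)=N/d\qquad\text{and}\qquad n_k(\pi)\ge(1+1/k)N/2.$$

*Proof.* (i) A tree with $t>k$ vertices and degrees at most four has an edge that leaves at least $(t-1)/4\ge k/4$ vertices on each side: take the edge from a centroid to its largest branch. Let $\sigma$ be optimal. By repeatedly cutting spanning trees, divide each component of $H(\sigma)$ with more than $k$ vertices into connected parts with between $k/4$ and $k$ vertices.

Restrict $\sigma$ to these parts, and leave the other components unchanged. A part with $t$ vertices contains at least $t-1$ edges, so at most $t+1\le(1+4/k)t$ of its $2t$ trips change successor. Lemma 1 gives the bound.

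(ii) Take a $d$-regular bipartite graph of girth greater than $k$ as the line plan, properly colored with $0,\dots,d-1$. A line of color $i$ leaves both terminals at time $iT/d$ and arrives at $(i+1)T/d$. Turning every arrival of color $i$ onto color $i+1$ modulo $d$ avoids all waiting. Hence $n(\pi)=N/d$.

A circulation with $j\le k$ lines runs both directions of a tree with $j+1$ terminals. Consider a terminal incident with $b$ of these lines. The waiting times of the circulation there sum to $-bT/d$ modulo $T$. Adding the durations of its $b$ departing trips therefore gives a positive multiple of $T$. Summing over the terminals shows that the circulation needs at least $j+1\ge(1+1/k)j$ vehicles. Each of the $N/2$ lines lies in exactly one circulation, which proves the bound. □

Suppose that $k\to\infty$ and $k=o(\log N)$. Then (ii) allows $d\to\infty$ within a budget of $N$ trips, and disjoint copies can fill this budget up to a factor of two. The worst-case cost per trip therefore tends to $1/2$.

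For a concrete case, take $d=3$ and $T=60$. Hourly lines with trips of 20 minutes then require over 50 percent more vehicles, even if circulations may contain $\log N-O(1)$ lines.

## 4 An Optimized Timetable

The loss in Theorem 2 could be blamed on the timetable. We therefore turn to the SIMPLE-VC-PESP of Van Lieshout (2019). Each line has a fixed trip time, its departures in each direction are $T/f_l$ apart, and there are no other timetabling constraints. Let $n^*$ and $n_k^*$ be the minima of $n(\pi)$ and $n_k(\pi)$ over these timetables.

**Theorem 3.** *There are arbitrarily large line plans with $T=60$, frequencies 1 and 2, trip times 14, 17 and 24, and at most three lines per terminal, such that*

$$n_k^*\ge\Bigl(1+\frac{13}{330}\Bigr)n^*\qquad\text{for all }k\le2\log N.$$

### 4.1 The Line Plan

Let $G$ be a cubic bipartite graph of girth at least $g$, with $m=O(2^g)$ edges. We call its $2m/3$ vertices *hubs*. Replace every edge $vv'$, with $v$ in the first vertex class, by a *link* with four new terminals $s,s',z,z'$ and the five lines in Table 1. We call $B$ and $B'$ the *access lines*.

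Table 1: The lines of a link, with a timetable that requires no waiting.

| Line | Terminals | Frequency | Trip time | Leaves first terminal | Leaves second terminal |
|---|---|---|---|---|---|
| $B$ | $v,s$ | 1 | 24 | 0 | 56 |
| $C$ | $s,z$ | 1 | 14 | 26 | 40 |
| $A$ | $s,s'$ | 2 | 17 | 24, 54 | 9, 39 |
| $C'$ | $s',z'$ | 1 | 14 | 11 | 25 |
| $B'$ | $s',v'$ | 1 | 24 | 41 | 45 |

In this timetable, the arrival times and the departure times at $s$ both form the set $\{24,26,54,56\}$. At $s'$, both form the set $\{9,11,39,41\}$. They also coincide at $z$ and $z'$. Each access line arrives at its hub 20 minutes after it leaves, modulo 60.

Color the edges of $G$ properly with $0,1,2$, and shift the links of color $i$ by $20i$ minutes. Arrivals and departures now coincide at the hubs too, so no waiting is needed. The trips of a link take 220 minutes in total, and hence

$$n^*=220m/60. \tag{2}$$

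### 4.2 Forcing Vehicles through a Link

Now fix any admissible timetable and any schedule. A turnaround at $s,s',z$ or $z'$ is *inner* if it involves no access line. A link is *intact* if its inner waiting times sum to less than 26 minutes.

**Lemma 4.** *An intact link has the following properties.*

*(i) The vehicle that enters the link on $B$ leaves it on $B'$.*

*(ii) If an access line turns onto itself at its hub, the three turnarounds involving this line have at least 40 minutes of waiting in total.*

*Proof.* A vehicle that leaves $s$ on $C$ must return on $C$, so we regard this round trip as a detour of 28 minutes. Two trips of $A$ arrive at $s$, and only one trip of $B$ leaves. Hence some arrival of $A$ is followed by a departure of $A$, after $j\in\{0,1\}$ detours and $w$ minutes of inner waiting. Define $j'$ and $w'$ in the same way at $s'$. Since $A$ runs every 30 minutes,

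$$w+w'+28(j+j')+2\cdot17\equiv0\pmod{30}.$$

For $j+j'=0,1,2$, this gives $w+w'\equiv26,28,0$, respectively. As $w+w'<26$, we obtain $j=j'=1$ and $w=w'=0$.

Thus an arrival of $A$ at $s$, say at time $\tau$, is followed by the detour and then by the departure of $A$ at $\tau+28$. The other arrival of $A$ is at $\tau+30$, and the other departure is at $\tau+58$. Matching these two would cause 28 minutes of inner waiting. Therefore the arrival at $\tau+30$ turns onto $B$, and $B$ turns onto the departure at $\tau+58$. The same structure holds at $s'$.

(i) The vehicle from $B$ reaches $s'$ at $\tau+15$ modulo 60. If it does not continue on $B'$, it runs $C'$ and $A$ without waiting, and returns to $s$ at $\tau+60$. It then runs $C$ and $A$, and reaches $s'$ at $\tau+45$ modulo 60. This is the other arrival at $s'$, so it now continues on $B'$.

(ii) By symmetry, consider $B$. The vehicle arrives at $s$ at $\tau+30$, makes the round trip on $B$, and leaves on $A$ at $\tau+58$ modulo 60. It drives for 48 minutes in between, so its waiting time is congruent to $28-48\equiv40$ modulo 60. □

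*Proof of Theorem 3.* The line plan has $N=12m$ trips and girth at least $3g$, which exceeds $2\log N$ for large $g$. Suppose that all circulations have at most $2\log N$ lines. Their lines then form trees, and both trips of an access line belong to the same circulation.

Let $b$ be the number of links that are not intact. Define a graph $F$ with a node $(c,v)$ whenever circulation $c$ contains an access line of an intact link at hub $v$. By Lemma 4(i), for each intact link $vv'$ one circulation $c$ contains $B$, $B'$ and a trip of $A$. Represent this link by an edge between $(c,v)$ and $(c,v')$.

A cycle in $F$ would give a cycle among the lines of one circulation. Hence $F$ is a forest with $m-b$ edges, and it has at least $m-b$ nodes.

Let $u$ count the access lines of intact links that turn onto themselves at their hubs. If a hub occurs in two nodes of $F$, one of the two circulations contains only one of its three access lines, and this line contributes to $u$. If a hub occurs in three nodes, all three lines contribute. Thus $u$ is at least the number of nodes minus the number of hubs:

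$$u\ge m-b-2m/3.$$

The turnarounds in Lemma 4(ii) are not inner, and they are distinct for different access lines. The total waiting time is therefore at least $26b+40u\ge26m/3$. By (1) and (2), the schedule needs at least $(1+26/660)\,n^*$ vehicles. □

## 5 Shortening Circulations

We now show that the logarithm in Theorems 2 and 3 cannot be replaced by a function that grows faster than $\log^{10}N$.

**Theorem 5.** *Let $0<\varepsilon\le1$. In every schedule, one can change the successors of at most $\varepsilon N$ trips so that each circulation has $O(\varepsilon^{-7}\log^{10}N)$ trips. Consequently, for some $k=O(\varepsilon^{-7}\log^{10}N)$, every timetable satisfies $n_k(\pi)\le n(\pi)+\varepsilon N$. The implied constant is absolute.*

The timetable is unchanged, so passengers are unaffected. If the average trip takes at least $\alpha T$, then $n(\pi)\ge\alpha N$. In that case, every point on the Pareto curve of the VC-PESP is reproduced within a factor $1+\varepsilon/\alpha$ in vehicles.

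The difficulty is that a shortcut across a circulation uses trips of other circulations, and repairing those can create new long ones. We therefore first reserve a small, well-connected set of pairs, then repair the schedule, and only then choose all shortcuts. Bucić and Montgomery (2024) likewise reserve a sparse connecting subgraph, in their case to close paths into cycles.

### 5.1 Disjoint Paths

For a vertex set $U$, let $\Gamma(U)$ be the set of its neighbors outside $U$. A graph is a *$\varphi$-expander* if $|\Gamma(U)|\ge\varphi|U|$ whenever $U$ contains at most half of the vertices. For $0<\varphi\le1$, put

$$h(\varphi)=\lceil5\log N/\varphi\rceil,\qquad r(\varphi)=\lceil16h(\varphi)/\varphi\rceil .$$

We use the following theorem of Haxell (1995). Consider finitely many families $\mathcal F_i$ of nonempty sets of size at most $h$. Suppose that, for every nonempty index set $I$, no set of at most $(2h-1)(|I|-1)$ elements meets all members of $\bigcup_{i\in I}\mathcal F_i$. Then one can choose pairwise disjoint members, one from each family.

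The next lemma adapts a known application of this theorem to expanders; see Bucić, He, Huang, and Saranurak (2025, Section 4.1).

**Lemma 6.** *Consider a $\varphi$-expander with $p\le N$ vertices, and lists $X_i,Y_i$ of vertices, each with at least $r(\varphi)$ entries. Suppose that every vertex occurs at most twice in all lists together. Then there are vertex-disjoint paths $P_i$ from $X_i$ to $Y_i$, each with at most $h(\varphi)$ vertices.*

*Proof.* Write $h=h(\varphi)$ and $r=r(\varphi)$. Take a nonempty index set $I$ and a vertex set $W$ with $|W|\le2h|I|$. By Haxell's theorem, it suffices to find, for some $i\in I$, a path from $X_i$ to $Y_i$ with at most $h$ vertices that avoids $W$. Counting entries gives $r|I|\le p$, so $|W|\le\varphi p/8$.

Let $S$ be a largest set disjoint from $W$ with $|S|\le p/2$ and $|\Gamma(S)\setminus W|\le\varphi|S|/2$. It may be empty. Expansion gives $|S|\le2|W|/\varphi\le p/4$. The set $Z=S\cup W$ accounts for at most

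$$2|Z|\le6|W|/\varphi\le12h|I|/\varphi<r|I|$$

entries. Hence, for some $i\in I$, there are $x\in X_i$ and $y\in Y_i$ outside $Z$.

Start with $U=\{x\}$. While $|U|\le p/4$, add $\Gamma(U)\setminus Z$ to $U$. This set has more than $\varphi|U|/2$ elements, since otherwise $S\cup U$ would contradict the choice of $S$. While $p/4<|U|\le p/2$, add $\Gamma(U)\setminus W$, which has at least $\varphi|U|-\varphi p/8\ge\varphi|U|/2$ elements.

Since $1+\varphi/2\ge2^{\varphi/2}$, we have $|U|>p/2$ after at most $\rho=\lfloor2\log N/\varphi\rfloor$ steps. The same holds starting from $y$. The two sets intersect, which gives a path avoiding $W$ with at most $2\rho+1\le h$ vertices. □

### 5.2 Reserving Trips

There is a constant $\varphi_0\in(0,1]$ such that $\varphi_0$-expanders with degrees at most four exist on every number of vertices. For large even orders, take cubic expanders (Bollobás, 1988). For large odd orders attach a leaf, and for bounded orders use paths.

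**Lemma 7.** *Let $\sigma$ be a schedule of $p\le N$ pairs such that $H(\sigma)$ is a $\varphi$-expander. Let $r=r(\varphi)$, let $\ell\ge4r$ be an integer, and suppose that some circulation has at least $\ell$ trips. Then there is a set $R$ of at most $10rp/\ell$ pairs such that:*

*(i) in a circulation with at least $\ell$ trips, any $2\ell$ consecutive trips include a trip of $R$;*

*(ii) $R$ induces a $\psi$-expander in $H(\sigma)$, where $\psi=\varphi_0/(41r)$.*

*Proof.* Cut each circulation with at least $\ell$ trips into *segments* of between $\ell$ and $2\ell$ consecutive trips. There are at most $2p/\ell$ segments. Let $Q$ be a $\varphi_0$-expander with degrees at most four whose vertices are the segments.

Divide the first $4r$ trips of each segment into four lists of length $r$, and replace each trip by its pair. Every pair occurs at most twice in these lists. Give each edge of $Q$ one list from each of its ends, using no list twice. Lemma 6 provides vertex-disjoint paths in $H(\sigma)$, one for each edge of $Q$.

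The *block* of a segment consists of the pairs in its four lists and on the paths of its incident edges. A block is connected and has at most $4r+4h(\varphi)\le5r$ vertices. Blocks of segments adjacent in $Q$ intersect, and every pair lies in at most four blocks. Let $R$ be the union of the blocks. It has the stated size and contains the first trip of each segment, which gives (i).

For (ii), take $U\subseteq R$ with $|U|\le|R|/2$. Put $D=\Gamma(U)\cap R$ and $U'=R\setminus(U\cup D)$. A block that avoids $D$ lies in $U$ or in $U'$, since it is connected. Let $J$, $J'$ and $J_0$ be the sets of segments whose blocks lie in $U$, lie in $U'$ and meet $D$, respectively.

We have $|J_0|\le4|D|$. No edge of $Q$ joins $J$ to $J'$, so $\min(|J|,|J'|)\le|J_0|/\varphi_0$. The blocks of $J\cup J_0$ cover $U$, and those of $J'\cup J_0$ cover $U'$. Therefore

$$\min(|U|,|U'|)\le5r\,(1+1/\varphi_0)\,|J_0|\le40r|D|/\varphi_0 .$$

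Since $|U|\le|U'|+|D|$, it follows that $|U|\le41r|D|/\varphi_0$. □

### 5.3 Inserting Shortcuts

**Lemma 8.** *In the setting of Lemma 7, one can change at most $4|R|$ successors so that every circulation has at most $16\,r(\psi)\ell+2h(\psi)$ trips.*

*Proof.* Write $r'=r(\psi)$, and let $\sigma'$ be a restriction of $\sigma$ to the pairs outside $R$. Call a trip $a$ outside $R$ an *exit* if $\sigma(a)$ lies in $R$. There are at most $2|R|$ exits, and $\sigma'$ agrees with $\sigma$ on all other trips outside $R$.

By Lemma 7(i), a circulation of $\sigma'$ without exits has fewer than $\ell$ trips. In any other circulation, the trips after one exit, up to and including the next, follow $\sigma$ and avoid $R$. There are thus at most $2\ell$ of them. Circulations with fewer than $2r'$ exits are therefore short enough already.

For each remaining circulation, divide its exits in cyclic order into an even number of groups $E_1,\dots,E_{2q}$, each of size between $r'$ and $2r'$. Couple $E_j$ with $E_{2q+1-j}$ for $j=1,\dots,q$. Represent each exit $a$ by the pair containing $\sigma(a)$. Every pair in $R$ represents at most two exits.

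Apply Lemma 6 in the graph induced by $R$, to the couples of all circulations at once. For each couple, we obtain exits $a_j\in E_j$ and $b_j\in E_{2q+1-j}$, and a path between their representatives. These paths are disjoint.

Consecutive pairs on such a path share a terminal. Some of its pairs therefore form a path in the line plan between the terminals where $a_j$ and $b_j$ end. We call this a *shortcut*; it is empty if the terminals coincide. Since it consists of pairs, it can be run once in each direction.

After $a_j$, let the vehicle run the shortcut and continue with $\sigma'(b_j)$. After $b_j$, let it run the shortcut in the opposite direction and continue with $\sigma'(a_j)$. The chosen exits occur in the cyclic order

$$a_1,\dots,a_q,b_q,\dots,b_1,$$

so the shortcuts are arranged like the rungs of a ladder. The circulation splits into:

- for each $j<q$, a circulation consisting of the stretches from $\sigma'(a_j)$ to $a_{j+1}$ and from $\sigma'(b_{j+1})$ to $b_j$, joined by two shortcuts;
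- the stretch from $\sigma'(b_1)$ to $a_1$, closed by one shortcut;
- the stretch from $\sigma'(a_q)$ to $b_q$, closed by one shortcut.

Each stretch has at most $4r'$ exits, and hence at most $8r'\ell$ trips. Each shortcut has at most $h(\psi)$ trips per direction. Finally, operate every unused pair of $R$ as a circulation of two trips. Only exits and trips of $R$ have changed successor. □

*Proof of Theorem 5.* Put $\varphi=\varepsilon/(4\log N)$. We first apply the standard recursive decomposition into expanders (see Kannan, Vempala, & Vetta, 2004). Start with all vertices of $H(\sigma)$ in one part. Whenever a part does not induce a $\varphi$-expander, split off a set $U$ that violates the definition. This cuts fewer than $4\varphi|U|$ edges. A vertex belongs to such a set at most $\log N$ times, so at most

$$4\varphi\,(N/2)\log N=\varepsilon N/2$$

edges are cut in total.

Restrict $\sigma$ to the final parts. This changes at most $\varepsilon N/2$ successors. It only adds edges within parts, so the graph of each restricted schedule is a $\varphi$-expander.

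Let $r=r(\varphi)$ and $\ell=\lceil40r/\varepsilon\rceil$. Apply Lemmas 7 and 8 to every part that has a circulation with at least $\ell$ trips. In a part with $p$ pairs, at most $40rp/\ell\le\varepsilon p$ successors change, for a further total of at most $\varepsilon N/2$. Finally,

$$r=O(\varepsilon^{-2}\log^3N),\qquad \ell=O(\varepsilon^{-3}\log^3N),\qquad h(\psi)\le r(\psi)=O(r^2\log N)=O(\varepsilon^{-4}\log^7N).$$

This gives the bound on the length, and Lemma 1(i) gives the bound on the fleet. □

## 6 Deadheading

Suppose that vehicles may also run empty along any line, at any time. Lines run empty count towards the limit $k$, and the time spent on them is added in (1). Let $\tilde n_k(\pi)$ be the resulting minimum fleet. We still compare it with $n(\pi)$, the unrestricted optimum without empty runs.

**Theorem 9.** *(i) Let $0<\varepsilon\le1$, and suppose that an empty run along any line takes at most $T$. For some $k=O(\varepsilon^{-2}\log N)$, every timetable satisfies $\tilde n_k(\pi)\le n(\pi)+\varepsilon N$.*

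*(ii) The instances of Theorem 2(ii) with $d=3$, and with empty runs taking $T/3$ per line, satisfy $\tilde n_k(\pi)\ge n(\pi)+N/24$. Here $k\ge\log N-O(1)$.*

*Proof.* (i) Let $\sigma$ be optimal. We partition $H(\sigma)$ by ball growing (Awerbuch, 1985). In the remaining graph, grow a ball $U$ around any vertex until $|\Gamma(U)|\le\varepsilon|U|/4$, and remove it. Its radius is at most $\rho=\lceil4\log N/\varepsilon\rceil$, and at most $\varepsilon|U|$ edges are cut. Restricting $\sigma$ to the balls therefore adds at most $\varepsilon N/2$ vehicles.

Any two terminals served within one ball are joined by a route of at most $D=2\rho+1$ lines. Put $\ell=\lceil2(D+1)/\varepsilon\rceil$, and cut each circulation with at least $\ell$ trips into segments of between $\ell$ and $2\ell$ trips. Close each segment by running empty to its start and waiting less than $T$. This adds at most $(D+1)N/\ell\le\varepsilon N/2$ vehicles. Each circulation now has at most $2\ell+D$ lines.

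(ii) The lines of a circulation, including those run empty, form a tree with $j\le k$ edges. At least $j/2$ of its terminals have degree at most two in this tree. Call a turnaround *direct* if it leads from a timetabled trip of color $i$ to a timetabled trip of color $i+1$ modulo 3.

Suppose that all turnarounds of the circulation at some terminal are direct. The vehicle arrives on a color $i$ and leaves on $i+1$. It must return on $i+1$, since its lines form a tree, and it then leaves on $i+2$. Such a terminal has degree three. Hence at least $j/2$ turnarounds are not direct.

Each of these either involves waiting for at least $T/3$ or adjoins an empty run along a line. Such a run takes $T/3$ and adjoins two turnarounds. Waiting and empty running therefore take at least $jT/12$, whereas the timetabled trips take at most $2jT/3$. Summing over the circulations gives $\tilde n_k(\pi)\ge(9/8)\,N/3=n(\pi)+N/24$. □

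Thus, for every fixed $\varepsilon<1/24$, the worst-case number of lines needed to lose at most $\varepsilon N$ vehicles in this model is $\Theta(\log N)$.

## 7 Conclusion and Future Research

The good performance of two-line circulations on the Dutch instances does not extend to a guarantee of near-optimality, even when two is replaced by an arbitrary constant and the timetable is optimized. Some line plans with only hourly and half-hourly lines require logarithmically many lines per circulation. On the other hand, polylogarithmically many lines bring the loss below any fixed fraction of a vehicle per trip, without changing the timetable.

Without empty runs, we have not closed the gap between $\log N$ and $\log^{10}N$. We also do not know the largest constant that can replace $13/330$ in Theorem 3. Finally, our examples have many cycles but no short ones, and it would be useful to identify properties of real networks that justify small limits.
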